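\documentclass[12pt]{article}
\usepackage{mathptmx}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\an}{A^{=n}}
\newcommand{\cd}{\mathrm{CD}}
\newcommand{\qcd}{\mathrm{QCD}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\zo}{\{0,1\}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{On optimal language compression with quantum descriptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that, for every set $A$, every string $x \in A$ of length $n$ has a description of $\log|\an| + O(\log n)$ qubits such that a polynomial-time quantum algorithm, given one copy of the description and a membership oracle for $A$, accepts $x$ with probability at least $1-1/n$ and rejects every other string with certainty. No hardness assumption is used. (We do not bound the time needed to prepare the description.) The length is optimal up to the additive term, whereas classical descriptions are known to require about $2\log|\an|$ bits for some sets. We also show that the probability $\epsilon$ of rejecting $x$ cannot be removed: for $\epsilon \le 1/24$ and $5 \le k \le n/10$, some set of $2^k$ strings requires $k + \min\{k,\log(1/\epsilon)\} - O(\log k)$ qubits. Thus the factor $2$ returns when $\epsilon \le 1/|\an|$. This threshold is sharp: a smaller factor is achievable when $\epsilon = |\an|^{-\gamma}$, for every constant $0<\gamma<1$.
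\end{abstract}

\section{Introduction}

A member of a finite set can be named by its rank, but checking that a given string has a given rank may require a search through the whole set. The language compression problem asks how short the names can be if the check has to be efficient. It is formulated using Sipser's \emph{distinguishing complexity}~\cite{sip}: $\cd^{t,A}(x)$ is the length of a shortest program that, in time $t$ and with oracle $A$, accepts $x$ and rejects everything else. Let $\an$ be the set of $n$-bit strings in $A$. By counting, some $x \in \an$ needs about $\log|\an|$ bits, and the goal is to come close to this value for all $x \in \an$, in polynomial time.

Sipser reached the goal with the help of polynomial advice. Without advice, Buhrman, Fortnow, and Laplante~\cite{bfl} proved that there is a polynomial $p$ such that, for every $A$ and every $x \in \an$,
\begin{equation}
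\label{e:bfl}
\cd^{p,\an}(x) \le 2\log|\an| + O(\log n).
\end{equation}
Buhrman, Laplante, and Miltersen~\cite{blm} used cover-free families to show that the factor $2$ is needed for some sets. Buhrman, Lee, and van Melkebeek~\cite{blvm} showed that it is still needed if the program is randomized.

The factor can be removed in modified versions of the problem. One can give up on a small fraction of the strings~\cite{bfl,bmvz}, or let the program be nondeterministic~\cite{blvm}. One can also restrict the set. Extending~\cite{zim11}, Vinodchandran and Zimand~\cite{vz} obtained length $\log|\an|+O(\log n)$ for the sets in PSPACE/poly, assuming that some function in ${\rm DTIME}[2^{O(n)}]$ needs space $2^{\Omega(n)}$ at all large lengths. They also observed that the factor $2$ reappears as soon as the set may use superpolynomial space.

\subsubsection*{Our Contribution}

In these results the compressed form of $x$ is a string of bits. We ask whether the factor $2$ is still necessary if it may be a string of \emph{qubits}. We keep the requirement that makes a description unambiguous: no string other than $x$ is ever accepted. We allow $x$ itself to be rejected with a small probability $\epsilon$, and denote the resulting complexity by $\qcd_\epsilon$. As with $\cd$, the time to check a description is bounded, and the time to produce it is not. Programs made of qubits were introduced in Kolmogorov complexity by Berthiaume, van Dam, and Laplante~\cite{bvdl}, but to our knowledge language compression has not been studied for them.

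It turns out that optimal compression becomes possible with no assumption and no restriction on the set. Theorem~\ref{t:main} gives a more general statement.

\medskip
\noindent\emph{Main Result.} {\em There is a polynomial $p$ such that, for every set $A$, every $n \ge 2$, and every $x \in \an$,
\[
\qcd_{1/n}^{p,\an}(x) \le \log|\an| + O(\log n).
\]}

\noindent For no set can this be improved by more than $O(\log n)$ (Proposition~\ref{p:info}). The gain is due to the description being quantum: with a classical description, even a quantum algorithm with two-sided error needs the factor $2$ on some sets (Theorem~\ref{t:classical}).

Our second result is a lower bound in terms of $\epsilon$ (Theorem~\ref{t:lower}). For $\epsilon \le 1/24$ and $5 \le k \le n/10$, there is a set of $2^k$ strings of length $n$, one of which needs $k+\min\{k,\log(1/\epsilon)\}-O(\log k)$ qubits, even in time $2^{n/10}$. Together, the two theorems give the following coefficients of $\log|\an|$ for polynomial time, in the worst case over all sets.

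\begin{center}
\begin{tabular}{ll}
\hline
probability $\epsilon$ of rejecting $x$ & coefficient of $\log|\an|$ \\
\hline
$1/\poly(n)$ & $1$ \\
$|\an|^{-\gamma}$, with $0<\gamma<1$ & between $1+\gamma$ and $1+\min\{2\gamma,(1+2\gamma)/3\}$ \\
at most $1/|\an|$, including $0$ & $2$ \\
\hline
\end{tabular}
\end{center}

\noindent In the middle row the coefficient lies strictly between $1$ and $2$. We do not determine its exact value.

The upper bound starts from the quantum fingerprints of Buhrman, Cleve, Watrous, and de Wolf~\cite{bcww}. A fingerprint of $\log(1/\delta)+O(\log n)$ qubits accepts each wrong string with probability at most $\delta$; see Mande and de Wolf~\cite{mdw} for sharp bounds. So at length $\log|\an|+O(\log n)$ false acceptances are already rare, and the task is to make them impossible. For this we need efficiently preparable unit vectors $u_y$, one for each $y \in \zo^n$, such that each is almost orthogonal to the \emph{span} of any $|\an|$ others. We can then describe $x$ by a vector that is close to $u_x$ and orthogonal to the vectors of the other members of $\an$. Such dual vectors are familiar from unambiguous state discrimination~\cite{che}.

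The columns of a matrix with the restricted isometry property would serve as the $u_y$. However, the explicit constructions in~\cite{bdfkk,km} need dimension at least $|\an|^{3/2-o(1)}$, and we can afford only $|\an|\cdot\poly(n)$. Instead, we attach to the fingerprint a second component, in which all the small inner products can be cancelled at little cost. This component combines matchings in dispersers, used as in~\cite{bmvz,teu,zim13}, with an incoherent code at each right node, as in the real Tanner codes of Guruswami, Lee, and Razborov~\cite{glr}. The idea of stacking an incoherent matrix on a sparse-recovery matrix appears in the work of Nelson, Nguyen, and Woodruff~\cite{nnw}.

The lower bound follows the outline of~\cite{blm}. Its new ingredient is an analogue of the quadratic bound for cover-free families~\cite{dr} that holds for noncommuting operators and tolerates errors.

\section{Preliminaries}

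Logarithms are in base $2$, except for $\ln$, and $[N]=\{1,\ldots,N\}$. For Hermitian matrices, $P \preceq Q$ means that $Q-P$ is positive semidefinite, and $P \prec Q$ that it is positive definite. All inputs have a common length $n \ge 2$. (Recording $n$ in a program, so that it rejects the other lengths, costs $O(\log n)$ bits.)

Our circuits use NOT, Toffoli, and controlled-Hadamard gates, each of which is implemented exactly by a Clifford$+T$ circuit of constant size. With ancillas, these give CNOT and Hadamard gates, and the inverse and the controlled version of any circuit, all exactly. An oracle $A$ is accessed through the gate $\ket{z,b} \mapsto \ket{z, b \oplus [z \in A]}$.

Fix a time-efficient universal machine $U$. A \emph{quantum program} is a pair $(d,\psi)$, where $d$ is a binary string and $\psi$ is a pure state of $m \ge 0$ qubits. Its \emph{length} is $|d|+m$. On input $y$, the machine $U(d,y)$ prints a circuit. The circuit is applied to $\psi$ and to ancillas in state $\ket{0}$, and one qubit is measured to decide acceptance. The program \emph{runs in time $t$} if $U(d,y)$ prints a circuit within $t$ steps for every $y \in \zo^n$. The circuit then has at most $t$ gates.

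\begin{definition}[Quantum distinguishing complexity]
$\qcd_\epsilon^{t,A}(x)$ is the least length of a quantum program that runs in time $t=t(n)$ and, with oracle $A$, (1) accepts $x$ with probability at least $1-\epsilon$, and (2) accepts every $y \ne x$ with probability $0$.
\end{definition}

Because of condition (2), a single copy of the program identifies $x$. Run it on all strings in turn, undoing the circuit after each rejection. A measurement whose outcome is certain does not disturb the state, so this search stops at $x$ with probability at least $1-\epsilon$. By contrast, if (2) allowed error $1/3$, then $O(\log n)$ qubits would suffice for every $x$~\cite{bcww}, and the set would play no role.

It is convenient to put all short programs in one space. Fix $t$ and $\ell$. Let $\mathcal{H}_\ell$ be the orthogonal sum of one copy of $\mathbb{C}^{2^m}$, called a \emph{block}, for each pair $(d,m)$ such that $|d|+m \le \ell$ and $d$ runs in time $t$. Then
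\[
\dim \mathcal{H}_\ell \le \sum_{j=0}^{\ell}(j+1)2^j \le (\ell+1)2^{\ell+1}.
\]
A program of length at most $\ell$ is a unit vector $\psi$ in one of the blocks. With oracle $A$, it accepts $y$ with probability $\ip{\psi}{E_y^A\psi}$, where $E_y^A$ is a block-diagonal operator with $0 \preceq E_y^A \preceq I$. It follows that the information-theoretic bound is essentially the same as for classical programs.

\begin{proposition}
\label{p:info}
Let $A \subseteq \zo^n$ and $\epsilon<1$. If $\qcd_\epsilon^{t,A}(x) \le \ell$ for all $x \in A$, then $|A| \le (\ell+1)2^{\ell+1}$.
\end{proposition}

\begin{proof}
Let $\psi_x \in \mathcal{H}_\ell$ be a program for $x$. The operators $E_y^A$ are positive semidefinite, so $E_y^A\psi_x=0$ for $y \ne x$, while $E_x^A\psi_x \ne 0$. Hence the vectors $\psi_x$, $x \in A$, are linearly independent.
\end{proof}

\subsubsection*{Fingerprints and dispersers}

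A family of states indexed by $y \in \zo^n$ is \emph{explicit} if, given $y$ and the numerical parameters of the family, one can print in time $\poly(n)$ an oracle-free circuit that prepares the state exactly and returns its ancillas to $\ket{0}$.

\begin{lemma}[Fingerprints]
\label{l:finger}
For $1 \le m \le \poly(n)$, there are explicit real $m$-qubit states $f_y$ such that $|\ip{f_y}{f_z}| \le 2n\,2^{-m/2}$ for all $y \ne z$.
\end{lemma}

\begin{proof}
This is the standard construction from dual BCH codes. Let
\[
f_y = 2^{-m/2}\sum_{\xi \in {\rm GF}(2^m)} (-1)^{{\rm Tr}(P_y(\xi))}\ket{\xi},
\qquad P_y(\xi)=\sum_{j=1}^n y_j\,\xi^{2j-1}.
\]
The field can be constructed in deterministic polynomial time~\cite{sho}, so the states are explicit. Weil's bound~\cite[Theorem 5.38]{ln} says that $|\sum_\xi (-1)^{{\rm Tr}(P(\xi))}| \le (\deg P-1)2^{m/2}$ for every polynomial $P$ of odd degree. Apply it to $P_y+P_z$.
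\end{proof}

\begin{theorem}[Ta-Shma, Umans, and Zuckerman~\cite{tuz}]
\label{t:tuz}
For $0 \le j \le n$, there is a bipartite graph with left side $\zo^n$, left degree at most $\poly(n)$, and $\Omega(2^j/n^3)$ right nodes, in which every set of $2^j$ left nodes is adjacent to at least half of the right nodes. The $i$-th neighbor of a left node is computable in time $\poly(n)$.
\end{theorem}

We use the following consequence, which is close to the constructions in~\cite{bmvz,teu,zim13}. Given a function $\Gamma$ on $\zo^n \times [D]$, we call the $D$ pairs $(i,\Gamma(y,i))$ the \emph{buckets of $y$}.

\begin{lemma}
\label{l:buckets}
There is a power of two $D$, with $8 \le D \le \poly(n)$, such that for every $0 \le b \le n$ there is a polynomial-time function $\Gamma:\zo^n\times[D] \to \zo^{b+O(\log n)}$ with the following property. For every positive integer $L$ and every $S \subseteq \zo^n$ with $|S| \le L2^b$, each $y \in S$ can be assigned one of its buckets, $\pi(y)$, so that no bucket is assigned to more than $L$ strings.
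\end{lemma}

\begin{proof}
For each $j=0,\ldots,b$, take the graph of Theorem~\ref{t:tuz}. It has at most $2^j\poly(n)$ right nodes, because $2^j$ left nodes reach half of them. Replace its right side by $O(n^3)$ disjoint copies, so that any $2^j$ left nodes have at least $2^{j+1}$ neighbors. Now take the union of these $b+1$ graphs, keeping their right sides disjoint. The union has left degree $\poly(n)$ and at most $2^b\poly(n)$ right nodes. Every set $T$ of left nodes has at least $\min\{|T|,2^b\}$ neighbors.

Repeat edges to make the left degree equal to $D$, and let $\Gamma(y,i)$ be the $i$-th neighbor of $y$. The members of any $T \subseteq S$ then have at least $|T|/L$ buckets in total. Apply Hall's theorem with $L$ copies of each bucket.
\end{proof}

\section{Main result}

We prove the upper bound for all values of the error.

\begin{theorem}
\label{t:main}
There is a polynomial $p$ such that the following holds for every set $A$, every $x \in \an$, and every $0 \le \epsilon \le 1/2$. With $k=\lceil\log|\an|\rceil$ and $e=\lceil\log(1/\epsilon)\rceil$ (infinite if $\epsilon=0$),
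\[
\qcd_\epsilon^{p,\an}(x) \le k+\min\Big\{2e,\ \frac{k+2e}{3},\ k\Big\}+O(\log n).
\]
The constant in $O(\log n)$ is absolute.
\end{theorem}

The proof uses a family of states whose inner products with one vector can be prescribed on any set of $2^k$ strings, with control over the norm of that vector. For the Main Result only the case $s=0$ is needed.

\begin{lemma}
\label{l:interp}
Let $0 \le s \le k \le n$ be integers, and put $K=2^k$, $L=2^s$, and $\nu=1/(2DL)$. There are explicit real states $a_y$ on $k+s+O(\log n)$ qubits such that
\begin{itemize}
\item[(1)] $|\ip{a_y}{a_z}| \le \nu$ for all $y \ne z$;
\item[(2)] for every $S \subseteq \zo^n$ with $|S| \le K$ and all reals $(c_y)_{y \in S}$ with $|c_y| \le \eta$, there is a real vector $w$ with $\|w\|^2 \le 6DK\eta^2$ and $\ip{a_y}{w}=c_y$ for all $y \in S$.
\end{itemize}
\end{lemma}

\begin{proof}
Take $\Gamma$ from Lemma~\ref{l:buckets} with $b=k-s$. Let $g_y$ be the fingerprints on $2\lceil\log(4nDL)\rceil$ qubits, so that $|\ip{g_y}{g_z}| \le \nu$ for $y \ne z$. Define
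\[
a_y=\Big(\frac{1}{\sqrt D}\sum_{i \in [D]}\ket{i,\Gamma(y,i)}\Big)\otimes g_y .
\]
These states are explicit, have $(k-s)+2s+O(\log n)$ qubits, and satisfy (1).

For (2), let $\pi$ be the assignment for $S$ given by Lemma~\ref{l:buckets}, and put $\tau_z=\ket{\pi(z)}\otimes g_z$ for $z \in S$. Consider the $S \times S$ matrix
\[
G_{yz}=\sqrt D\,\ip{a_y}{\tau_z}=
\begin{cases}
\ip{g_y}{g_z} & \text{if $\pi(z)$ is a bucket of $y$,}\\
0 & \text{otherwise.}
\end{cases}
\]
Its diagonal entries are $1$. Row $y$ has at most $DL$ nonzero entries, since each of the $D$ buckets of $y$ is assigned to at most $L$ strings. So in each row the absolute values of the off-diagonal entries add up to at most $DL\nu=1/2$. Hence $G$ is invertible and $\|G^{-1}c\|_\infty \le 2\eta$.

Let $\alpha=\sqrt D\,G^{-1}c$ and $w=\sum_{z \in S}\alpha_z\tau_z$. Then $\ip{a_y}{w}=(G\alpha)_y/\sqrt D=c_y$. Vectors $\tau_z$ with different $\pi(z)$ are orthogonal, and therefore
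\[
\|w\|^2 \le \|\alpha\|_\infty^2\sum_{y,z \in S}|\ip{\tau_y}{\tau_z}| \le 4D\eta^2\,K(1+L\nu) \le 6DK\eta^2. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
If $e \ge k$, the minimum equals $k$, and the claim follows from~(\ref{e:bfl}), because a deterministic program is simulated exactly by a reversible circuit of polynomial size. So assume $1 \le e<k$.

The construction has integer parameters $s,r,m=O(n)$ and $\theta \in \zo$, which we choose at the end. Let $f_y$ be the $m$-qubit fingerprints, and let $a_y$ be the states of Lemma~\ref{l:interp}, padded with zeros to $m$ qubits. Put $\mu=2n\,2^{-m/2}$ and $\beta=2^{-r/2}$. Using one more register, which holds a number in $\{0,\ldots,r\}$ in binary, define
\[
h_y=\sum_{j=1}^{r}2^{-j/2}\ket{j}\otimes f_y,
\qquad
u_y=h_y+\beta\,\ket{0}\otimes a_y .
\]
Then $u_y$ is a unit vector on $m+O(\log n)$ qubits, and $|\ip{h_y}{h_z}| \le \mu$ for $y \ne z$.

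The states $u_y$ are explicit. Indeed, a cascade of $r$ Hadamard gates, each controlled by the previous qubit, produces $\sum_{j=1}^r 2^{-j/2}\ket{1^{j-1}0^{r-j+1}}+\beta\ket{1^r}$. A reversible computation replaces these $r+1$ strings by the numbers $1,\ldots,r,0$. We then prepare $f_y$ or $a_y$, depending on whether the number is nonzero.

Next we construct the description of $x$. Apply Lemma~\ref{l:interp}(2) to $S=\an\setminus\{x\}$, with
\[
c_y=-\frac{\ip{h_y}{h_x}}{\beta}-\theta\beta\ip{a_y}{a_x},
\qquad
\eta=\frac{\mu}{\beta}+\theta\beta\nu .
\]
With the resulting vector $w$, let $v=h_x+\ket{0}\otimes(\theta\beta a_x+w)$. For every $y \in S$,
\begin{equation}
\label{e:orth}
\ip{u_y}{v}=\ip{h_y}{h_x}+\theta\beta^2\ip{a_y}{a_x}+\beta c_y=0 .
\end{equation}
Moreover,
\begin{equation}
\label{e:dist}
\|u_x-v\| \le (1-\theta)\beta+\sqrt{6DK}\,\Big(\frac{\mu}{\beta}+\theta\beta\nu\Big).
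\end{equation}

Suppose that the right side of~(\ref{e:dist}) is at most $2^{-e/2}$. Then $v \ne 0$, and the program for $x$ consists of $\psi=v/\|v\|$ and of $O(\log n)$ bits that specify $n,k,s,r,m$ and the following test. On input $y$, ask the oracle whether $y \in \an$, and apply to $\psi$ the inverse of the circuit that prepares $u_y$. Accept if $y \in \an$ and all the qubits of that circuit are $0$.

A string outside $\an$ is never accepted, and $y \in \an$ is accepted with probability $\ip{u_y}{\psi}^2$. By~(\ref{e:orth}), this is $0$ for $y \ne x$. The probability of rejecting $x$ is $1-\ip{u_x}{\psi}^2$. This is the squared distance from $u_x$ to the line spanned by $v$, so it is at most $\|u_x-v\|^2 \le 2^{-e} \le \epsilon$. The program has length $m+O(\log n)$, and its running time is a fixed polynomial.

It remains to choose the parameters. We give two choices. In both, $m$ is the least integer that satisfies the stated condition on $\mu$ and leaves room for the states $a_y$.

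\smallskip
(a) Let $\theta=0$, $s=0$, and $r=e+2$, and require $\mu \le \beta^2/\sqrt{6DK}$. Then $m \le k+2e+O(\log n)$. The right side of~(\ref{e:dist}) is at most $2\beta=2^{-e/2}$.

\smallskip
(b) Let $\theta=1$, $s=\lceil (k+2e)/3\rceil \le k$, and $r=\lceil (k-s)/2\rceil$, and require $\mu \le \beta^2\nu$. This condition needs $2r+2s+O(\log n)$ qubits, so $m \le k+s+O(\log n)$. The square of the right side of~(\ref{e:dist}) is at most
\[
6DK(2\beta\nu)^2=\frac{6}{D}\,2^{k-r-2s} \le 2^{(k-3s)/2} \le 2^{-e}.
\]
The shorter of the two programs satisfies the claimed bound.
\end{proof}

\noindent\textbf{Remark.} The classical program in~\cite{vz} can be computed in polynomial time from $x$ and $O(\log n)$ extra bits. The state $\psi$ constructed above has this property approximately: it is within trace distance $\sqrt\epsilon$ of $u_x$, which depends on $A$ only through $k$. All further dependence on $A$ lies in the small correction that removes the false acceptances.

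\section{A lower bound for descriptions with small error}

We show that reducing the error has a cost, which grows until the factor $2$ is restored. The bound holds even for programs that occasionally accept a wrong string. For $x \in A \subseteq \zo^n$, the \emph{total error} of a program for $x$, run with oracle $A$, is
\[
\Pr[\text{it rejects } x]+\sum_{y \in A\setminus\{x\}}\Pr[\text{it accepts } y].
\]

\begin{theorem}
\label{t:lower}
There is a constant $c$ such that the following holds for all integers $k,t$ with $5 \le k \le n/10$ and $t \le 2^{n/10}$, and all $0 \le \epsilon \le 1/24$. There are a set $A \subseteq \zo^n$ of size $2^k$ and a string $x \in A$ such that every quantum program that runs in time $t$ and has total error at most $\epsilon$ for $x$ has length at least
\[
k+\min\{k,\log(1/\epsilon)\}-c\log k .
\]
In particular, this is a lower bound on $\qcd_\epsilon^{t,A}(x)$.
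\end{theorem}

The key is the next lemma. When the $E_y$ are diagonal $0/1$ matrices, they represent subsets of $[M]$, and the conclusion says that the $x$-th subset is covered by those indexed by $S$. Taking $\delta$ near $M^{-1/2}$ then gives the quadratic bound for cover-free families, up to logarithmic factors.

\begin{lemma}
\label{l:cover}
There is a constant $c_0$ such that the following holds. Let $M \ge 2$, $N \ge 3M$, and $0<\delta \le 1/8$. Let $E_1,\ldots,E_N$ be Hermitian $M \times M$ matrices with $0 \preceq E_y \preceq I$. Then there are $x \in [N]$ and $S \subseteq [N]\setminus\{x\}$ such that
\begin{itemize}
\item[(1)] $I-E_x+\sum_{y \in S}E_y \succ \delta I$,
\item[(2)] $|S| \le c_0\big(\sqrt M\log(1/\delta)+\delta M\big)\log M$.
\end{itemize}
\end{lemma}

We first derive the theorem from the lemma.

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Let $K=2^k$, $\epsilon_1=\max\{\epsilon,1/K\}$, and $\delta=3\epsilon_1 \le 1/8$. For a large constant $c_1$, put
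\[
M=\Big\lfloor\frac{K}{c_1\epsilon_1k^4}\Big\rfloor \le \frac{K^2}{c_1k^4},
\qquad N=K^2 \ge 3M .
\]
If $M<2$, the claimed bound is negative for large $c$, so assume $M \ge 2$. Let $\ell$ be the largest integer with $(\ell+1)2^{\ell+1} \le M$. Then $\ell \ge k+\log(1/\epsilon_1)-O(\log k)$, and $\log(1/\epsilon_1)=\min\{k,\log(1/\epsilon)\}$. It suffices to defeat all programs in $\mathcal{H}_\ell$.

As in~\cite{blm}, we first find a set of strings on which the oracle is of little use. For $y,z \in \zo^n$, define $\omega(y,z)$ as follows. Take a standard basis vector of a block of $\mathcal{H}_\ell$, and run it as a program on input $y$ with the oracle $\{y\}$. For each oracle gate, take the squared norm of the part of the state that queries $z$ at that gate. Add these numbers over all oracle gates, basis vectors, and blocks. Clearly $\sum_z\omega(y,z) \le Mt$.

Choose $y_1,\ldots,y_N \in \zo^n$ independently and uniformly. They are distinct with probability more than $1/2$, and $\sum_{i \ne j}\omega(y_i,y_j)$ has expectation at most $N^2Mt/2^n$. By Markov's inequality, there is a set $V$ of $N$ strings such that the numbers $\omega_y=\sum_{z \in V\setminus\{y\}}\omega(y,z)$ satisfy
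\begin{equation}
\label{e:weight}
8t\sum_{y \in V}\omega_y \le \frac{16N^2Mt^2}{2^n} \le \frac{16K^6t^2}{2^n} \le 16\cdot 2^{-n/5} \le \frac1K .
\end{equation}
The last step uses $n \ge 50$ and $k \le n/10$.

Let $y \in A \subseteq V$, and let $\psi$ be any program in $\mathcal{H}_\ell$. We compare its runs on input $y$ with the oracles $\{y\}$ and $A$, using the hybrid argument of~\cite{bbbv}. In the run with $\{y\}$, let $\varphi_j$ be the part of the state that queries a string of $V\setminus\{y\}$ at the $j$-th oracle gate. Within a block, $\varphi_j$ is a linear function of $\psi$. The operator norm is at most the Frobenius norm, so $\sum_j\|\varphi_j\|^2 \le \omega_y$. Changing the oracle gates one at a time shows that the two final states are at distance at most $2\sum_j\|\varphi_j\| \le 2\sqrt{t\omega_y}$. Hence, for either outcome of the measurement,
\begin{equation}
\label{e:hybrid}
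\Pr[\text{outcome with oracle } \{y\}] \le 2\Pr[\text{outcome with oracle } A]+8t\omega_y .
\end{equation}

Now apply Lemma~\ref{l:cover} to the operators $E_y=E_y^{\{y\}}$, $y \in V$, padded with zeros to dimension $M$. Since $\log(1/\delta) \le k$ and $\log M \le 2k$, it gives $x$ and $S$ with
\[
|S| \le c_0\Big(\frac{K}{\sqrt{c_1}\,k}+\frac{3K}{c_1k^4}\Big)\cdot 2k<K,
\]
provided that $c_1$ is large enough. Add strings of $V\setminus\{x\}$ to $S$ until $|S|=K-1$. This preserves property (1) of the lemma. Let $A=S\cup\{x\}$.

Suppose that a program $\psi \in \mathcal{H}_\ell$ has total error at most $\epsilon$ for $x$. Sum~(\ref{e:hybrid}) over the rejection of $x$ and the acceptance of each $y \in S$. With~(\ref{e:weight}), this gives
\[
\Big\langle\psi,\Big(I-E_x+\sum_{y \in S}E_y\Big)\psi\Big\rangle \le 2\epsilon+\frac1K \le \delta,
\]
which contradicts property (1).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:cover}]
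We first choose a set $R$ that covers all but a few dimensions of every remaining $E_x$. Then we choose $x$, and extend $R$ greedily to cover the rest. Progress is measured by spectral potentials, in the spirit of Batson, Spielman, and Srivastava~\cite{bss}.

\smallskip
\emph{The set $R$.} Let $h=\lceil\sqrt M\rceil$, $\rho=(M/h)\log(1+2h)$, and $C_R=\frac12 I+\sum_{y \in R}E_y$. Start with $R=\emptyset$. As long as some $y \notin R$ has $\det(C_R+E_y)>2^\rho\det C_R$, add it to $R$. After $h$ additions we would have $\det C_R>2^{\rho h-M}=(h+\frac12)^M$, although $C_R \preceq (h+\frac12)I$. So the process ends with $|R|<h$ and
\begin{equation}
\label{e:det}
\det(C_R+E_y) \le 2^\rho\det C_R \quad\text{for all } y \notin R .
\end{equation}

\emph{The index $x$.} Choose $Y \subseteq [N]\setminus R$ with $|Y|=2M$. Let $F=\sum_{y \in Y}E_y$, and let $F^+$ be its pseudoinverse. We have $\sum_{y \in Y}\tr(F^+E_y)={\rm rank}\,F \le M$, so some $x \in Y$ has $\tr(F^+E_x) \le 1/2$. The range of $E_x$ lies in that of $F$, and so this implies $E_x \preceq F/2$. Equivalently,
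\begin{equation}
\label{e:dom}
E_x \preceq \sum_{y \in Y\setminus\{x\}}E_y .
\end{equation}

\emph{The potentials.} We start with $S=R$ and add elements of $Y\setminus\{x\}$ one at a time. For the current $S$, let
\[
B=(1+\delta)I-E_x+\sum_{y \in S}E_y,
\]
and let $\lambda_1,\ldots,\lambda_M \ge \delta$ be the eigenvalues of $B$. We stop when all of them exceed $2\delta$, which is property (1). With $q=\lceil\log M\rceil$, define
\[
\Psi(B)=\sum_i\max\Big\{0,\ln\frac{1}{2\lambda_i}\Big\},
\qquad
\Phi(B)=\sum_i\lambda_i^{-q}.
\]
Neither potential increases when a positive semidefinite matrix is added to $B$.

Initially $\Phi \le M\delta^{-q}$. To bound the initial value of $\Psi$, suppose that $B$ has $j$ eigenvalues below $1/2$ when $S=R$. Every nonzero $v$ in the span of their eigenvectors satisfies $\ip{v}{E_xv}>\ip{v}{C_Rv}$. So $C_R^{-1/2}E_xC_R^{-1/2}$ has at least $j$ eigenvalues above $1$, and $\det(C_R+E_x) \ge 2^j\det C_R$. By~(\ref{e:det}), $j \le \rho$. Hence initially $\Psi \le \rho\ln(1/\delta)$.

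\smallskip
\emph{One step.} Suppose that some eigenvalue of $B$ is at most $2\delta$. Let $Z=B^{-1}$ and $W=Y\setminus(S\cup\{x\})$. By~(\ref{e:dom}),
\begin{equation}
\label{e:avail}
\sum_{y \in W}E_y \succeq E_x-\sum_{y \in S}E_y \succeq I-B .
\end{equation}
The matrix $I-B$ has a positive eigenvalue, so $W$ is not empty. For $y \in W$, put $X_y=Z^{1/2}E_yZ^{1/2}$. There are two cases.

\smallskip
\emph{Case 1: $\|X_y\|>20$ for some $y \in W$.} We add this $y$. The matrix $E_y^{1/2}ZE_y^{1/2}$ has the same norm as $X_y$. Let $v$ be a unit eigenvector for its largest eigenvalue, and let $w=E_y^{1/2}v$. Then $ww^* \preceq E_y$, $\|w\| \le 1$, and $\ip{w}{Zw}>20$. Write
\[
\Psi(B)=\sum_i\ln\max\{\lambda_i,1/2\}-\ln\det B .
\]
When $ww^*$ is added to $B$, no eigenvalue decreases, and the sum of the eigenvalues grows by at most $1$. The function $\ln\max\{\lambda,1/2\}$ is $2$-Lipschitz, so the first term grows by at most $2$. Meanwhile $\ln\det B$ grows by $\ln(1+\ip{w}{Zw})>\ln 21>3$. Therefore
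\[
\Psi(B+E_y) \le \Psi(B+ww^*)<\Psi(B)-1 .
\]
Since $\Psi \ge 0$, Case 1 occurs at most $\rho\ln(1/\delta)$ times.

\smallskip
\emph{Case 2: $\|X_y\| \le 20$ for all $y \in W$.} We use the Lieb--Thirring inequality~\cite{lt}, which says that $\tr\big((P^{1/2}QP^{1/2})^q\big) \le \tr(P^qQ^q)$ for positive semidefinite $P,Q$ and integers $q \ge 1$. For $y \in W$ we have $(B+E_y)^{-1}=Z^{1/2}(I+X_y)^{-1}Z^{1/2}$ and $(I+X_y)^{-q} \preceq (I+X_y)^{-1} \preceq I-X_y/21$. Hence
\[
\Phi(B+E_y) \le \tr\big(Z^q(I-X_y/21)\big)=\Phi(B)-\tfrac{1}{21}\tr(Z^{q+1}E_y).
\]
By the power mean inequality, together with $M^{1/q} \le 2$ and $\|Z\| \ge 1/(2\delta)$,
\[
\tr Z^{q+1} \ge \Phi(B)\Big(\frac{\Phi(B)}{M}\Big)^{1/q} \ge \Phi(B)\,\frac{\|Z\|}{2} \ge \frac{\Phi(B)}{4\delta}.
\]
Using~(\ref{e:avail}) and $\delta \le 1/8$, we obtain
\[
\sum_{y \in W}\tr(Z^{q+1}E_y) \ge \tr Z^{q+1}-\tr Z^q \ge \frac{\Phi(B)}{8\delta}.
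\]
As $|W|<2M$, some $y \in W$ satisfies
\[
\Phi(B+E_y) \le \Big(1-\frac{1}{336\,\delta M}\Big)\Phi(B),
\]
and we add this $y$. Until the process stops, $\Phi \ge (2\delta)^{-q}$. Comparing this with the initial value, we see that Case 2 occurs at most $1+336\,\delta M\ln(M2^q)$ times.

\smallskip
The process therefore stops, and at that point
\[
|S| \le h+\rho\ln(1/\delta)+336\,\delta M\ln(2M^2).
\]
Since $\rho=O(\sqrt M\log M)$, this is property (2).
\end{proof}

\section{Compression with two-sided error}

We finish with two consequences for programs that may accept wrong strings. The first is that, as a statement about total error, Theorem~\ref{t:lower} is tight up to $O(\log n)$ throughout its range. Ordinary fingerprints supply the matching upper bound.

\begin{proposition}
There is a polynomial $p$ such that, for every $A \subseteq \zo^n$ with $|A| \le 2^k$, every $x \in A$, and every $0 \le \epsilon \le 1/2$, some quantum program of length at most $k+\min\{k,\log(1/\epsilon)\}+O(\log n)$ runs in time $p(n)$ and has total error at most $\epsilon$ for $x$.
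\end{proposition}

\begin{proof}
We may assume $k \le n$. If $\epsilon \le 2^{-k}$, use~(\ref{e:bfl}). Otherwise describe $x$ by its fingerprint $f_x$ on $m=k+\lceil\log(4n^2/\epsilon)\rceil$ qubits, and use the test from Theorem~\ref{t:main} with $f_y$ in place of $u_y$. The string $x$ is always accepted. The acceptance probabilities of the other strings add up to at most $2^k\cdot 4n^2\,2^{-m} \le \epsilon$.
\end{proof}

The second consequence extends the randomized lower bound of~\cite{blvm} to quantum algorithms, with a loss of $O(\log k)$ bits. Call a quantum program \emph{classically described} if its state has $m=0$ qubits.

\begin{theorem}
\label{t:classical}
Let $p$ be a polynomial, let $n$ be sufficiently large, and let $5 \le k \le n/10$. There are a set $A \subseteq \zo^n$ of size $2^k$ and a string $x \in A$ with the following property. If a classically described program runs in time $p(n)$ with oracle $A$, accepts $x$ with probability at least $2/3$, and accepts each other member of $A$ with probability at most $1/3$, then its length is at least $2k-O(\log k)$.
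\end{theorem}

\begin{proof}
Take $A$ and $x$ from Theorem~\ref{t:lower}, with $\epsilon=2^{-k}$ and $t=\lfloor 2^{n/10}\rfloor$. A classically described program can be run $O(n)$ times independently, and the majority answer is wrong with probability at most $2^{-2n}$ on each member of $A$. The resulting program is longer by $O(1)$ bits, runs in time $\poly(n) \le t$, and has total error at most $2^{k-2n} \le \epsilon$. So Theorem~\ref{t:lower} applies to it.
\end{proof}

This argument does not apply to a quantum description, which cannot be copied for the repetitions. By Theorems~\ref{t:main} and~\ref{t:lower}, there is also no other general method that reduces the error to $1/|\an|$ in polynomial time without nearly doubling the length.

\end{document}
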